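\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\D}{\mathcal{D}_L}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}[1]{\mathcal{I}_{\{#1\}}}

\begin{document}

\title{Sparsity-aware sphere decoding: A short derivation of the expected complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sphere decoder that knows its target to be sparse can discard every branch of the
search tree with too many non-zero symbols. Barik and Vikalo gave exact formulas for
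the expected number of nodes that such a decoder visits over the alphabets $\{0,1\}$
and $\{-1,0,1\}$. Their setting is a standard Gaussian matrix with at least as many
rows as columns, independent Gaussian noise, a uniformly distributed sparse vector,
and a fixed search radius. In this setting we give a short, self-contained proof of
both formulas. One orthogonal projection gives the probability that a node is
visited, and one polynomial identity, valid for any finite integer alphabet containing
zero, does all the counting. The two formulas are binomial and trinomial expansions of
that identity. The proof needs neither the distribution of the QR factors nor any case
analysis. One summation limit in the printed ternary formula is incorrect; we give a
counterexample and prove the formula with the correct limit.
\end{abstract}

\begin{IEEEkeywords}
sphere decoding, sparsity, expected complexity, generating functions.
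\end{IEEEkeywords}

\section{Introduction}

Let $\bH\in\mathbb{R}^{n\times m}$ with $n\ge m$, let $\y\in\mathbb{R}^n$, and let
$\D\subset\mathbb{Z}$ be an alphabet of $L$ symbols, one of which is $0$. For an
integer $0\le l\le m$, the sparse integer least-squares problem is
\begin{equation}
\min_{\x\in\D^m}\ \|\y-\bH\x\|^2 \qquad\text{subject to}\qquad \|\x\|_0\le l,
\label{eq:ils}
\end{equation}
where $\|\x\|_0$ counts the non-zero entries of $\x$. Vectors that meet the constraint
are called $l$-sparse. Geometrically, (\ref{eq:ils}) is a closest point search
\cite{agrell} restricted to part of a lattice. Sparse discrete unknowns occur, for
example, in multiuser detection with few active users \cite{zhu} and in compressed
sensing of discrete signals \cite{sparrer}.

The tree search of Fincke and Pohst \cite{fincke}, known as sphere decoding, is a
standard exact method for closest point problems. Hassibi and Vikalo \cite{hv1,hv2}
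computed its expected complexity for Gaussian $\bH$ and Gaussian noise. They used the
distribution of a trailing block of the triangular factor of $\bH$ to find the
probability of visiting a node, and generating functions to count the nodes at a given
distance from the true vector. Later work treated the growth of the complexity with
the dimension \cite{jalden}, other norms \cite{infty}, and tail behavior \cite{tail}.
Barik and Vikalo \cite{bv} added the constraint $\|\x\|_0\le l$ to the search and found
the expected number of visited nodes for the binary and ternary alphabets
\cite[Theorems~1 and~2]{bv}. Their argument takes the visiting probability from the
framework of \cite{hv1,hv2}. It then counts candidates separately for each alphabet,
in two cases according to whether the candidate or the true vector has more non-zero
entries, and finally counts the true vectors.

The present paper derives both results from first principles, in the same Gaussian
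model and for a fixed radius. Two observations suffice. First, the quantity tested at a
node is the squared distance from an isotropic Gaussian vector to an independent
subspace, so it is a scaled chi-square variable. Second, if true vectors and candidates
are counted \emph{together} and the two sparsity constraints are imposed \emph{last},
then the count factors over coordinates. The ternary formula is obtained with one
summation limit corrected, since it is false as printed
(Section~\ref{sec:results}).

The tools are classical. Reading the node metric as the length of a projection is
customary in lattice enumeration \cite{schnorr}, and projecting a Gaussian vector away
from independent columns is the textbook analysis of the zero-forcing receiver
\cite[Ch.~8]{tse}. The statement of Lemma~\ref{lem:prob} is due to Hassibi and Vikalo,
as is the use of generating functions in this subject \cite{hv1,hv2}. The polynomial in
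Lemma~\ref{lem:poly} is a variant of the joint weight enumerator of coding theory
\cite{mms}. Our contribution is the short proof that these tools give when combined,
together with the correction.

Section~II describes the decoder and identifies the nodes it visits. Section~III states
the two lemmas, deduces the binary and ternary formulas, and compares them with
\cite{bv}. Section~IV concludes. The lemmas are proved in the appendices.

\section{Algorithms}

This section fixes the notation for the tree search, first without and then with the
sparsity constraint.

\subsection{Sphere decoding algorithm}

Suppose that $\bH$ has rank $m$, and factor it as
\[
\bH=\bQ\begin{bmatrix}\bR\\ \mathbf{0}\end{bmatrix},\qquad \bQ=[\bQ_1~~\bQ_2],
\]
where $\bQ$ is orthogonal, $\bQ_1$ has $m$ columns, and $\bR$ is upper triangular and
invertible. Put $\z=\bQ_1^{T}\y$. A superscript $k$ on a vector selects its last $k$
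entries, and $\bR_k$ is the lower right $k\times k$ block of $\bR$.

The decoder chooses the entries of $\x$ from last to first. A node at level $k$ of its
tree, $1\le k\le m$, is therefore a vector $\bu\in\D^k$, and the parent of $\bu$ is
obtained by deleting its first entry. The metric of the node is
\begin{equation}
T_k(\bu)=\|\bQ_2^{T}\y\|^2+\|\z^k-\bR_k\bu\|^2 .
\label{eq:metric}
\end{equation}
For a leaf, $T_m(\bu)=\|\y-\bH\bu\|^2$. Given a radius $d>0$, the decoder discards each
node with $T_k(\bu)>d^2$, along with its descendants, and returns the best remaining
leaf if there is one.

\subsection{Sparsity-aware sphere decoding}

The decoder of \cite{bv} also discards each node with $\|\bu\|_0>l$. A node that is not
discarded is said to be visited. Moving from a parent to a child adds a square to
(\ref{eq:metric}) and cannot decrease the number of non-zero entries. Hence, if a node
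passes both tests, so do its ancestors. The number of visited nodes at level $k$ is thus
\begin{equation}
N_k=\#\{\bu\in\D^k:\ \|\bu\|_0\le l,\ T_k(\bu)\le d^2\}.
\label{eq:Nk}
\end{equation}
As in the analysis of \cite{bv}, this refers to a single pass in which $d$ is not
updated.

\section{Expected Complexity of Sparsity-Aware Sphere Decoding}

The following model is assumed in all statements below. We observe
$\y=\bH\x_t+\boldsymbol\nu$, where $\bH$, $\boldsymbol\nu$ and $\x_t$ are independent.
The entries of $\bH$ are i.i.d.\ $\mathcal{N}(0,1)$, so $\bH$ has rank $m$ almost
surely. The entries of $\boldsymbol\nu$ are i.i.d.\ $\mathcal{N}(0,\sigma^2)$ with
$\sigma>0$. The true vector $\x_t$ is uniform over the
\[
N=\sum_{j=0}^{l}\binom{m}{j}(L-1)^j
\]
$l$-sparse vectors in $\D^m$. The radius $d$ is deterministic. If a node at level $k$
costs $f(k)$ operations, the expected complexity is $\sum_{k=1}^m f(k)\,\E[N_k]$, so it
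is enough to find $\E[N_k]$.

Fix $1\le k\le m$. With
$\gamma(a,b)=\Gamma(b)^{-1}\int_0^a\tau^{b-1}e^{-\tau}\,d\tau$, write
\begin{equation}
\gamma_\eta=\gamma\left(\frac{d^2}{2(\sigma^2+\eta)},\frac{n-m+k}{2}\right)
=\mathcal{P}\left((\sigma^2+\eta)\,\chi^2_{n-m+k}\le d^2\right).
\label{eq:gamma}
\end{equation}

\begin{lemma}\label{lem:prob}
For every $l$-sparse $\x\in\D^m$ and every $\bu\in\D^k$,
\[
\mathcal{P}\left(T_k(\bu)\le d^2 \mid \x_t=\x\right)=\gamma_\eta,
\qquad \eta=\|\x^k-\bu\|^2 .
\]
\end{lemma}
\begin{IEEEproof} Given in Appendix~\ref{app:prob}. \end{IEEEproof}

A pair $(\x,\bu)$ therefore matters only through $\|\x\|_0$, $\|\bu\|_0$ and $\eta$. We
record these three numbers as the exponents of indeterminates $s$, $t$ and $w$. Let
$\Lambda$ be the linear functional on $\mathbb{R}[s,t,w]$ defined by
\[
\Lambda(s^{\alpha}t^{\beta}w^{\eta})=
\begin{cases}\gamma_\eta,&\alpha\le l\text{ and }\beta\le l,\\ 0,&\text{otherwise.}\end{cases}
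\]

\begin{lemma}\label{lem:poly}
For $i\in\D$, let $F_i=\sum_{j\in\D}t^{\I{j\ne0}}\,w^{(i-j)^2}$, where $\mathcal{I}$
denotes the indicator. Then
\begin{equation}
\E[N_k]=\frac1N\,\Lambda\Bigg(\big(1+(L-1)s\big)^{m-k}
\Big(F_0+s\sum_{i\in\D\setminus\{0\}}F_i\Big)^{k}\Bigg).
\label{eq:main}
\end{equation}
\end{lemma}
\begin{IEEEproof} Given in Appendix~\ref{app:poly}. \end{IEEEproof}

It remains to multiply out (\ref{eq:main}). We write $(b)_+=\max(b,0)$ and take
$\binom{b}{c}=0$ unless $0\le c\le b$.

\subsection{Binary Alphabet $\{0,1\}$}

\begin{theorem}\label{thm:bin}
In the above model with $\D=\{0,1\}$,
\begin{equation}
\E[N_k]=\frac1N\sum_{k_3=0}^{l}\ \sum_{k_1=(k_3-(m-k))_+}^{\min(k,k_3)}
\binom{k}{k_1}\binom{m-k}{k_3-k_1}
\sum_{k_2=0}^{\min(k,l)}\sum_{\eta\in\mathcal{S}}\gamma_\eta\,g(k_1,k_2,k,\eta).
\label{eq:bin}
\end{equation}
Here $\mathcal{S}$ consists of the integers $\eta\equiv k_1+k_2 \pmod 2$ with
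$|k_1-k_2|\le\eta\le\min(k_1+k_2,k)$, and
\[
g(k_1,k_2,k,\eta)=\binom{k_1}{i}\binom{k-k_1}{r},\qquad
i=\frac{\eta+k_1-k_2}{2},\quad r=\frac{\eta-k_1+k_2}{2}.
\]
\end{theorem}

\begin{IEEEproof}
We have $F_1=t+w$ and $F_0=1+tw$. By the binomial theorem,
\begin{align*}
(1+s)^{m-k}(F_0+sF_1)^k&=\sum_{k_3,k_1}\binom{k}{k_1}\binom{m-k}{k_3-k_1}
s^{k_3}F_1^{k_1}F_0^{k-k_1},\\
F_1^{k_1}F_0^{k-k_1}&=\sum_{i,r}\binom{k_1}{i}\binom{k-k_1}{r}\,t^{k_1-i+r}\,w^{i+r}.
\end{align*}
Put $k_2=k_1-i+r$ and $\eta=i+r$. A non-zero term has $0\le i\le k_1$ and
$0\le r\le\min(k-k_1,k_2)$, so $k_2\le k$ and $\eta\in\mathcal{S}$. Applying $\Lambda$
keeps the terms with $k_3,k_2\le l$ and gives (\ref{eq:bin}).
\end{IEEEproof}

\begin{remark}
This is \cite[Theorem~1]{bv}. There $g$ is written as
$\binom{k_1}{p}\binom{k-k_1}{q}$, where $(p,q)$ equals $(i,\,k-k_1-r)$ if $k_1<k_2$ and
$(k_1-i,\,r)$ otherwise. By the symmetry of binomial coefficients, both branches equal
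the $g$ above.
\end{remark}

\subsection{Ternary Alphabet $\{-1,0,1\}$}

Given $k_1$, $a$ and $k_2$, let $\bp$ range over the tuples of non-negative integers
$p_{i,j}$ ($i=\pm1$, $j\in\{-1,0,1\}$) and $r\le k-k_1$ that satisfy
\begin{equation}
\sum_j p_{1,j}=a,\qquad \sum_j p_{-1,j}=k_1-a,\qquad k_2=k_1-p_{1,0}-p_{-1,0}+r.
\label{eq:tuples}
\end{equation}
For such a tuple, set
\begin{align}
\eta(\bp)&=p_{1,0}+p_{-1,0}+r+4(p_{1,-1}+p_{-1,1}),\nonumber\\
G(\bp)&=\frac{a!}{p_{1,1}!\,p_{1,0}!\,p_{1,-1}!}\cdot
\frac{(k_1-a)!}{p_{-1,1}!\,p_{-1,0}!\,p_{-1,-1}!}\cdot\binom{k-k_1}{r}2^r.
\label{eq:G}
\end{align}

\begin{theorem}\label{thm:ter}
In the above model with $\D=\{-1,0,1\}$,
\begin{align}
\E[N_k]=\frac1N\sum_{k_3=0}^{l}\ \sum_{k_1=(k_3-(m-k))_+}^{\min(k,k_3)}\ \sum_{a=0}^{k_1}
&\binom{k}{a}\binom{k-a}{k_1-a}\binom{m-k}{k_3-k_1}2^{k_3-k_1}\nonumber\\
&\times\sum_{k_2=0}^{\min(k,l)}\sum_{\bp}\gamma_{\eta(\bp)}\,G(\bp).
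\label{eq:ter}
\end{align}
\end{theorem}

\begin{IEEEproof}
We have $F_1=F_{-1}=t+w+tw^4$ and $F_0=1+2tw$. By the multinomial theorem,
\begin{align*}
&(1+2s)^{m-k}(F_0+sF_1+sF_{-1})^k\\
&\qquad=\sum_{k_3,k_1,a}\binom{k}{a}\binom{k-a}{k_1-a}\binom{m-k}{k_3-k_1}2^{k_3-k_1}
\,s^{k_3}F_1^{a}F_{-1}^{k_1-a}F_0^{k-k_1}.
\end{align*}
Expand the last three powers. For $i=\pm1$, let $p_{i,i}$, $p_{i,0}$ and $p_{i,-i}$ be
the numbers of factors $F_i$ that contribute $t$, $w$ and $tw^4$, respectively, and let
$r$ be the number of factors $F_0$ that contribute $2tw$. This gives
\[
F_1^{a}F_{-1}^{k_1-a}F_0^{k-k_1}=\sum_{k_2=0}^{k}\sum_{\bp}G(\bp)\,t^{k_2}w^{\eta(\bp)}.
\]
Applying $\Lambda$ gives (\ref{eq:ter}).
\end{IEEEproof}

\begin{remark}
This is \cite[Theorem~2]{bv}, with the lower limit of $k_1$ corrected. The tuples $\bp$
are those enumerated in \cite[Appendix~B]{bv}, where our $r$ is $p_{0,1}+p_{0,-1}$ and
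is treated as a single index. In \cite{bv} the sum over $k_2$ is split at $k_1$, with
weights $g_1$ and $g_2$ on the two parts. Both weights equal $G$. To obtain $g_1$, write
the two trinomial coefficients in (\ref{eq:G}) as
\[
\binom{a}{p_{1,0}}\binom{a-p_{1,0}}{p_{1,-1}}\quad\text{and}\quad
\binom{k_1-a}{p_{-1,0}}\binom{k_1-a-p_{-1,0}}{p_{-1,1}},
\]
and use (\ref{eq:tuples}) to substitute $r=k_2-(k_1-p_{-1,0}-p_{1,0})$. To obtain $g_2$,
write them as
\[
\binom{a}{p_{1,-1}}\binom{a-p_{1,-1}}{p_{1,1}}\quad\text{and}\quad
\binom{k_1-a}{p_{-1,1}}\binom{k_1-a-p_{-1,1}}{p_{-1,-1}},
\]
and substitute $p_{-1,-1}=k_2-(r+p_{1,-1}+p_{1,1}+p_{-1,1})$.
\end{remark}

\begin{remark}
Since $F_1=F_{-1}$, the index $a$ is not needed. Expanding
$(1+2s)^{m-k}(F_0+2sF_1)^k$ directly reduces the eight free indices of (\ref{eq:ter}) to
five:
\[
\E[N_k]=\frac1N\sum_{k_1\le k_3\le l}2^{k_3}\binom{k}{k_1}\binom{m-k}{k_3-k_1}
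\sum_{\substack{i,j,r\ge0\\ k_1-i+r\le l}}
\binom{k_1}{i}\binom{k_1-i}{j}\binom{k-k_1}{r}2^r\,\gamma_{i+r+4j}.
\]
\end{remark}

\subsection{Results}\label{sec:results}

Two small instances can be checked by hand. For the binary alphabet with $m=k=2$ and
$l=1$, equation (\ref{eq:main}) reads
\[
\E[N_2]=\tfrac13\Lambda\big((1+tw+sw+st)^2\big)=\tfrac13(3\gamma_0+4\gamma_1+2\gamma_2).
\]
Indeed, among the nine ordered pairs from $\{(0,0),(0,1),(1,0)\}$, three are at squared
distance $0$, four at squared distance $1$, and two at squared distance $2$. For the
ternary alphabet with $m=k=l=1$, it reads
\begin{equation}
\E[N_1]=\tfrac13\Lambda\big(1+2tw+2s(t+w+tw^4)\big)=\tfrac13(3\gamma_0+4\gamma_1+2\gamma_4),
\label{eq:example}
\end{equation}
in agreement with the nine ordered pairs of ternary symbols.

The second instance shows that the correction is necessary. In \cite[eq.~(22)]{bv}, the
sum over $k_1$ starts at $(l-(m-k))_+$ instead of $(k_3-(m-k))_+$. The two limits agree
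when $k\le m-l$. When $k>m-l$, the printed limit omits some admissible true vectors,
including $\x_t=\mathbf{0}$. For $m=k=l=1$ the printed expression is
$2(\gamma_0+\gamma_1+\gamma_4)/N$. With $N=3$ this tends to $2$ as $d\to\infty$, although
all three nodes are then visited. If $N$ is instead computed from the printed range, so
that $N=2$, the expression is still smaller than (\ref{eq:example}), by
$(\gamma_1-\gamma_4)/3>0$. The binary theorem of \cite{bv} has the correct limit.

\section{Conclusion}

For a Gaussian matrix with $n\ge m$, Gaussian noise, a uniform sparse input and a fixed
radius, the expected number of nodes that the sparsity-aware sphere decoder visits at
each level is given by the single expression (\ref{eq:main}). A projection takes the
place of the distribution theory of the QR factors. A product over coordinates takes the
place of the four enumerations of candidates and the two enumerations of true vectors in
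\cite{bv}. The binary formula and the corrected ternary formula follow by multiplying
out, and any other finite integer alphabet containing zero requires only its polynomials
$F_i$. The variance, which is also studied in \cite{bv}, has not been considered here.

\appendices

\section{Proof of Lemma~\ref{lem:prob}}\label{app:prob}

Write $\bH=[\bH_1~~\bH_2]$, where $\bH_2$ has $k$ columns, and let $V$ be the column
space of $\bH_1$ (so $V=\{\mathbf{0}\}$ if $k=m$). Since $\bR$ is triangular and
invertible, the first $m-k$ columns of $\bQ$ span $V$. The other $n-m+k$ columns, which
we collect in $\bU$, form an orthonormal basis of $V^\perp$. The vector
$\bU^T(\y-\bH_2\bu)$ consists of $\z^k-\bR_k\bu$ followed by $\bQ_2^T\y$. Hence
\[
T_k(\bu)=\operatorname{dist}(\y-\bH_2\bu,\,V)^2=\operatorname{dist}(\be,V)^2,
\qquad \be=\bH_2(\x^k-\bu)+\boldsymbol\nu,
\]
where the second equality holds because $\y-\bH_2\bu-\be$ is a combination of the columns
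of $\bH_1$.

The vector $\be$ is independent of $\bH_1$, and its entries are i.i.d.\
$\mathcal{N}(0,\sigma^2+\eta)$. Condition on $\bH_1$ and fix any orthonormal basis of
$V^\perp$. The $n-m+k$ components of $\be$ along this basis are again i.i.d.\
$\mathcal{N}(0,\sigma^2+\eta)$, and $T_k(\bu)$ is the sum of their squares. The claim now
follows from (\ref{eq:gamma}). \hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:poly}}\label{app:poly}

By (\ref{eq:Nk}), Lemma~\ref{lem:prob} and linearity of expectation,
\[
\E[N_k]=\frac1N\,\Lambda\Bigg(\sum_{\x\in\D^m}\ \sum_{\bu\in\D^k}
s^{\|\x\|_0}\,t^{\|\bu\|_0}\,w^{\|\x^k-\bu\|^2}\Bigg).
\]
The sums are unrestricted, because $\Lambda$ enforces both sparsity constraints. Each
exponent is a sum over coordinates, so the double sum is a product with one factor per
coordinate. Each of the first $m-k$ coordinates carries only a symbol $i$ of $\x$ and
contributes $\sum_i s^{\I{i\ne0}}=1+(L-1)s$. Each of the last $k$ carries a symbol $i$ of
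$\x$ and a symbol $j$ of $\bu$, and contributes
\[
\sum_{i,j\in\D}s^{\I{i\ne0}}\,t^{\I{j\ne0}}\,w^{(i-j)^2}=F_0+s\sum_{i\ne0}F_i.
\]
This proves (\ref{eq:main}). \hfill\IEEEQED

\end{document}
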